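\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\textbf{Non-linear functionals of trawl processes at and below the cubic threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The serial dependence of a trawl process is encoded in its trawl function $a$. We study the plug-in estimator of $\Lambda_t(g)=\int_t^\infty g(a(s))\dd s$ from high-frequency observations over a long time span. Sauri proved a central limit theorem for it when $g(x)=\mathrm O(|x|^p)$ at the origin with $p>3$. We prove one for every $g\in\mathcal C^2$ such that $g(0)=g'(0)=0$ and $g''$ has polynomial growth. Four moments suffice, and no differentiability or rate of decay is required of $a$. We identify the bias exactly and remove it without a tuning parameter. This settles the open case $p=3$ and reaches $p=2$, where a new Gaussian term appears. We also obtain the null distribution of Sauri's statistic for finite-range dependence, and a consistent test of exact asymptotic level.
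\end{abstract}

\section{Introduction}

A trawl process $X$ is obtained by sliding a planar set along the time axis and recording the mass that a L\'evy basis gives to it (\cite{BNLSV}). It is stationary and infinitely divisible. The profile $a$ of the set is called the \textit{trawl function}, and for a basis of unit variance
\[
\Cov(X_0,X_h)=\int_h^\infty a(s)\dd s,\qquad h\ge0 .
\]
Both short and long memory arise in this way.

Suppose that $(X_{k\Delta_n})_{k=0}^n$ is observed, where $\Delta_n\to0$ and $T_n:=n\Delta_n\to\infty$. Sauri and Veraart \cite{SV} estimated $a$ by differencing sample autocovariances. With a variant $\hat a$ of their estimator, Sauri \cite{S} estimated
\[
\Lambda_t(g):=\int_t^\infty g(a(s))\dd s\qquad\text{by}\qquad
\Lambda^n_t(g):=\Delta_n\sum_{l=[t/\Delta_n]}^{n-1}g(\hat a(l\Delta_n)).
\]
Theorem 6 of \cite{S} is a functional central limit theorem (CLT) for $\Lambda^n(g)$ at rate $\sqrt{T_n}$, for test functions vanishing at the origin to an order $p>3$. It assumes at least $2p$ moments, $n\Delta_n^3\to0$, and a strictly negative, polynomially decaying derivative of $a$. To our knowledge it is the best result available for this estimator.

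Three questions remain. For $p=3$, Remark 2 of \cite{S} reports tightness and conjectures a non-centred Gaussian limit. For $2\le p\le3$, a range that includes $\int a^2$, the CLT of \cite{S} needs a window of lags whose admissible size depends on the unknown memory. Finally, Remark 3 of \cite{S} asks for the null distribution of the proposed test of finite-range dependence.

\subsection*{Main contributions}

We answer these questions assuming four moments, for any trawl function and any $g\in\mathcal C^2$ with $g(0)=g'(0)=0$ and $g''$ of polynomial growth. Theorem \ref{thm:main} gives a functional CLT for $\Lambda^n(g)$ at rate $\sqrt{T_n}$ around an explicit bias. For $g(x)=|x|^3$ it yields the conjectured limit, with mean $\frac{16}{5\sqrt\pi}(\int a^2)^{3/2}$. For some other functions of cubic order there is no limit. Theorem \ref{thm:debias} removes the bias without a tuning parameter, and at no cost in variance if $g''(0)=0$. Corollary \ref{cor:test} gives the null distribution of the test for every power $p\ge2$.

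All of this rests on Theorem \ref{thm:noise}, a CLT for a non-linear function of the estimation errors summed over all lags. Earlier results of this kind that we know of concern squares. Sums of squared sample autocovariances are treated in \cite{XW} for $\mathrm o(n)$ lags under short-range dependence, and in \cite{Mil,DC} through the squared periodogram of a linear process. For independent signs and all lags, see \cite{J,KR}. One term of our variance is that of Breuer and Major \cite{BM}. The other comes from pairs of distant lags, whose errors are almost uncorrelated but not independent.

The tools are classical: the slicing of trawl sets used in \cite{SV,S}, cumulant diagrams \cite{LS}, covariance identities for infinitely divisible laws \cite{AH,Chen}, and Stein's method combined with integration by parts \cite{NP}. The new observation is that $\hat a$ is essentially a quadratic form whose matrix has bounded entries and bounded weighted row sums, whatever the memory. It leads to a variance bound that uses only two derivatives of the test function.

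\subsection*{Outline of the paper}

Section 2 fixes the notation, Section 3 states the results, and Section 4 proves the theorems. The two cumulants that determine the asymptotic variance are evaluated in the appendix.

\section{Preliminaries}

Let $L$ be a homogeneous L\'evy basis on $\R^2$ with seed $L'$. Thus $L$ is an independently scattered random measure, and the characteristic exponent of $L(B)$ is $\mathrm{Leb}(B)$ times that of $L'$. Write $\varsigma^2$ and $\nu$ for the Gaussian variance and the L\'evy measure of $L'$, and call $\mu(\dd z):=\varsigma^2\delta_0(\dd z)+z^2\nu(\dd z)$ its \textit{Kolmogorov measure}. As in \cite{S}, we assume $\Var(L')=\mu(\R)=1$ and put $\mathfrak K_4:=\int z^4\nu(\dd z)$.

A trawl function is a continuous, non-increasing, integrable $a:\R^+\to\R^+$ with $a(0)>0$. The trawl process is
\[
X_t:=L(A_t),\qquad A_t:=\{(s,y):s\le t,\ 0\le y\le a(t-s)\}.
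\]
Monotonicity and integrability give $sa(s)\to0$ as $s\to\infty$. Put $b(u):=\sgn(u)a(|u|)$ and
\[
r(h):=\int_\R b(u)b(u+h)\dd u,\qquad v:=r(0)=2\int_0^\infty a(s)^2\dd s,\qquad \varrho:=\int_\R r(h)^2\dd h .
\]
The function $r$ is even, continuous, bounded and integrable. In this notation the covariance kernel of \cite[Theorem 5]{S} is
\[
\Sigma_a(s,u)=\mathfrak K_4a(s\vee u)+r(s-u)-r(s+u).
\]
Let $(Z(f))_{f\in L^1(\R^+)}$ be centred Gaussian with
\[
\Cov(Z(f_1),Z(f_2))=\int_0^\infty\!\!\int_0^\infty f_1(s)\Sigma_a(s,u)f_2(u)\dd s\dd u,
\]
and let $\N$ be a standard normal variable independent of $Z$. We set $\Theta:=\Var Z(2a)$. Since $b$ is odd,
\begin{equation}\label{eq:Theta}
\Theta=2\varrho+4\mathfrak K_4\int_0^\infty\!\!\int_0^\infty a(s)a(u)a(s\vee u)\dd s\dd u .
\end{equation}

The class $\mathfrak C$ consists of all $g\in\mathcal C^2(\R)$ with $g(0)=g'(0)=0$ and $|g''(x)|\le C(1+|x|^q)$ for some $C,q\ge 0$. The arrow $\Longrightarrow$ denotes weak convergence of processes indexed by $t$ in $\mathcal D([0,t^*])$, where $t^*>0$ is arbitrary.

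\section{Estimating the functionals}

We always assume $\Delta_n\to0$ and $T_n\to\infty$. With $\bar X_n:=n^{-1}\sum_{k<n}X_{k\Delta_n}$, the estimator of \cite{S} is
\[
\hat a(s):=\frac1{T_n}\sum_{k=l}^{n-1}(X_{(k-l)\Delta_n}-\bar X_n)(X_{k\Delta_n}-X_{(k+1)\Delta_n}),\qquad l=[s/\Delta_n]<n .
\]
Let $\bar a_l$ be the average of $a$ over $[l\Delta_n,(l+1)\Delta_n]$. Put $a_n(s):=\bar a_{[s/\Delta_n]}$ and $t_n:=[t/\Delta_n]\Delta_n$.

\begin{assumption}\label{as}
$\E|L'|^4<\infty$ and $\sqrt{T_n}\int_0^\infty(a-a_n)^2\dd s\to0$.
\end{assumption}

The integral is at most $a(0)\Delta_n\sup_s(a(s)-a(s+\Delta_n))$. So the second condition holds for every trawl function if $n\Delta_n^3$ is bounded, and for every Lipschitz one if $n\Delta_n^5\to0$.

\subsection{Limit theorems for $\Lambda^n(g)$}

The limit process in \cite[Theorem 6]{S} is $Z_t(g):=Z(g'(a)\mathbf 1_{[t,\infty)})$. Define
\begin{equation}\label{eq:B}
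B_n(g,v):=T_n\int_0^1\E\, g\Big(\sqrt{(1-x)v/T_n}\,\N\Big)\dd x .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, for every $g\in\mathfrak C$,
\[
\sqrt{T_n}\big(\Lambda^n_t(g)-\Lambda_{t_n}(g)-B_n(g,v)\big)\Longrightarrow Z_t(g)+g''(0)\Big(Z(a)+\sqrt{\varrho/3}\,\N\Big).
\]
The convergence is joint for finitely many $g$. If $n\Delta_n^3\to0$, then $t_n$ can be replaced by $t$.
\end{theorem}

For $g(x)=|x|^p$ we have $B_n(g,v)=c_pv^{p/2}T_n^{1-p/2}$, where $c_p:=2\E|\N|^p/(p+2)$. The uncorrected estimator therefore behaves as follows.

\begin{corollary}\label{cor:cubic}
Let $\E|L'|^4<\infty$, $n\Delta_n^3\to0$ and $g\in\mathfrak C$.
\begin{enumerate}
\item If $(g(x)+g(-x))/(2|x|^3)\to c\in\R$ as $x\to0$, then
\[
\sqrt{T_n}(\Lambda^n_t(g)-\Lambda_t(g))\Longrightarrow Z_t(g)+\frac{16c}{5\sqrt\pi}\Big(\int_0^\infty a(s)^2\dd s\Big)^{3/2}.
\]
\item If $g(x)=|x|^p$ with $2\le p<3$, then $T_n^{p/2-1}(\Lambda^n_t(g)-\Lambda_t(g))\overset{\Pb}{\to}c_pv^{p/2}$.
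\item If $g(x)=|x|^3\cos\log|x|$ and $\Delta_n=n^{-1/2}$, then $\sqrt{T_n}(\Lambda^n_t(g)-\Lambda_t(g))$ is tight but does not converge in law.
\end{enumerate}
\end{corollary}

\begin{proof}
Only the even part of $g$ enters \eqref{eq:B}. In the first case $g''(0)=0$, and dominated convergence gives $\sqrt{T_n}B_n\to c\,c_3v^{3/2}$, which is the stated constant. The second case is immediate. In the third,
\[
\sqrt{T_n}B_n=\mathrm{Re}\Big(T_n^{-\mathbf i/2}\,\tfrac{2}{5+\mathbf i}\,v^{(3+\mathbf i)/2}\,\E|\N|^{3+\mathbf i}\Big).
\]
The expectation is a non-zero multiple of $\Gamma(2+\mathbf i/2)$ and $T_n=\sqrt n$, so this sequence oscillates.
\end{proof}

The case $c=0$ contains the first part of \cite[Theorem 6]{S}. The third statement shows that the conjecture in \cite{S} needs some regularity of $g$ at the origin.

The bias depends on the model only through $v$, which we estimate by
\[
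\hat v_n:=\Delta_n\sum_{l=0}^{n-1}\hat a(l\Delta_n)^2 .
\]
Its consistency is \cite[Theorem 3]{S}. Given integers $N_n\le n$, define $\bar\Lambda^n_t(g)$ by stopping the sum in $\Lambda_t^n(g)$ at $N_n-1$, and $\bar B_n$ by stopping the integral in \eqref{eq:B} at $N_n/n$.

\begin{theorem}\label{thm:debias}
Let Assumption \ref{as} hold and let $g\in\mathfrak C$.
\begin{enumerate}
\item We have
\[
\sqrt{T_n}\big(\Lambda^n_t(g)-B_n(g,\hat v_n)-\Lambda_{t_n}(g)\big)\Longrightarrow Z_t(g)+g''(0)\sqrt{\varrho/12}\,\N .
\]
\item If $N_n/n\to0$, $N_n\Delta_n\to\infty$ and $\sqrt{T_n}\Lambda_{N_n\Delta_n}(g)\to0$, then
\[
\sqrt{T_n}\big(\bar\Lambda^n_t(g)-\bar B_n(g,\hat v_n)-\Lambda_{t_n}(g)\big)\Longrightarrow Z_t(g).
\]
The last two conditions hold for all $a$ and $g$ if $\sqrt{T_n}=\mathrm O(N_n\Delta_n)$.
\end{enumerate}
\end{theorem}

Thus no window is needed for the rate $\sqrt{T_n}$. A window such as $N_n=[T_n^{3/4}/\Delta_n]$, chosen without knowledge of the memory, also removes the extra variance.

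Both theorems come from a CLT for the errors $\hat Y_l:=\sqrt{T_n}(\hat a(l\Delta_n)-\bar a_l)$. Put $\sigma_l^2:=(1-l/n)v$ and
\[
W_n(F):=\frac{\Delta_n}{\sqrt{T_n}}\sum_{l=0}^{N_n-1}\big[F(\hat Y_l)-\E F(\sigma_l\N)\big],\qquad
Z_n(f):=\int_0^{T_n}f(s)\hat Y_{[s/\Delta_n]}\dd s .
\]
Let $G$ be a centred stationary Gaussian process with covariance function $r$. For $x,y\in[0,1]$, set
\begin{gather*}
c_F(x):=\tfrac12\E F''(\sqrt{1-x}\,G_0),\qquad \chi_x(z):=\mathbf 1_{z>x}+\mathbf 1_{z<1-x},\\
\mathcal K(x,y):=\Theta\int_0^1\chi_x(z)\chi_y(z)\dd z+4\varrho(1-x-y)^+ .
\end{gather*}

\begin{theorem}\label{thm:noise}
Let Assumption \ref{as} hold, let $N_n/n\to\lambda\in[0,1]$, and let $f_n\to f$ in $L^1(\R^+)$. Suppose that $F_n,F\in\mathfrak C$, that $F$ is even, that $F_n''\to F''$ locally uniformly, and that $|F_n''(y)|\le C(1+|y|^q)$ for all $n$. Then $(W_n(F_n),Z_n(f_n))$ converges in law to a centred Gaussian vector $(W(F),Z(f))$ with
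\begin{align}
\Var W(F)&=\int_0^\lambda\!\!\int_\R\Cov\big(F(\sqrt{1-x}\,G_0),F(\sqrt{1-x}\,G_h)\big)\dd h\dd x\nonumber\\
&\quad+\int_0^\lambda\!\!\int_0^\lambda c_F(x)c_F(y)\mathcal K(x,y)\dd x\dd y,\label{eq:varW}\\
\Cov(W(F),Z(f))&=4\Cov(Z(a),Z(f))\int_0^\lambda(1-x)c_F(x)\dd x.\label{eq:covW}
\end{align}
\end{theorem}

By linearity, the convergence is joint for finitely many $F$ and $f$. For $F(y)=y^2$ and $\lambda=1$, the two terms in \eqref{eq:varW} equal $2\varrho/3$ and $\Theta+2\varrho/3$, and \eqref{eq:covW} equals $\Cov(Z(2a),Z(f))$. We may therefore write
\begin{equation}\label{eq:Wsq}
W(y^2)=2Z(a)+2\sqrt{\varrho/3}\,\N .
\end{equation}

\begin{remark}
The fourth moment is needed for $\Sigma_a$ to be finite. The condition $g'(0)=0$ excludes $g(x)=x$, for which $\Lambda_0^n(g)$ is the sample variance, whose limit law does depend on the memory (\cite{HK}). Functions that are not $\mathcal C^2$, such as $|x|^p$ with $p<2$, are not covered.
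\end{remark}

\subsection{A test for finite-range dependence}

Fix $t_0>0$. By \cite[Proposition 1]{S}, $X$ is $t_0$-dependent exactly when $a(t_0)=0$. Assumption \ref{as} allows this case. With $l_0:=\lceil t_0/\Delta_n\rceil$, put
\[
\tau_{n,p}:=\sum_{l=l_0}^{n-1}|\hat a(l\Delta_n)|^p\Big/\sum_{l=0}^{l_0-1}|\hat a(l\Delta_n)|^p .
\]
For $p>3$ this is the statistic of \cite{S}, except that $t_0/\Delta_n$ is rounded up. Let also $\hat b(u):=\sgn(u)\hat a(|u|)\mathbf 1_{|u|\le t_0}$ and $\hat\varrho_n:=\int_\R(\hat b*\hat b)^2\dd u$.

\begin{corollary}\label{cor:test}
Let Assumption \ref{as} hold, let $p\ge2$ and put $\theta_p:=c_pv^{p/2}/\int a^p$. If $a(t_0)=0$, then, with $\lambda=1$,
\[
\sqrt{T_n}\big(T_n^{p/2-1}\tau_{n,p}-\theta_p\big)\overset{d}{\to}\frac{W(|y|^p)-\theta_pZ(pa^{p-1})}{\int a^p},
\]
and the limit has positive variance. Moreover,
\[
U_n:=\frac{\hat v_n}{4}\sqrt{\frac{3T_n}{\hat\varrho_n}}\,(\tau_{n,2}-1)
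\]
converges in law to $\N$ if $a(t_0)=0$, and in probability to $+\infty$ otherwise.
\end{corollary}

\begin{proof}
Section \ref{sec:prelim} shows that $\Delta_n\sum_{l<l_0}|\hat Y_l|^p=\mathrm O_\Pb(1)$. Let $a(t_0)=0$. Then $\bar a_l=0$ for $l\ge l_0$, so
\[
T_n^{p/2-1}\Delta_n\sum_{l\ge l_0}|\hat a(l\Delta_n)|^p=c_pv^{p/2}+T_n^{-1/2}\big(W_n(|y|^p)+\mathrm o_\Pb(1)\big).
\]
The expansion \eqref{eq:expansion} below, taken at $t=0$ and $t=l_0\Delta_n$, gives
\[
\Delta_n\sum_{l<l_0}|\hat a(l\Delta_n)|^p=\int a^p+T_n^{-1/2}\big(Z_n(pa_n^{p-1})+\mathrm o_\Pb(1)\big).
\]
The first limit follows from Theorem \ref{thm:noise}. For $F=|y|^p$, the projection of $W(F)$ on the span of $Z$ has variance $\Theta(\iint c_F(x)\chi_x(z)\dd x\dd z)^2$. By Jensen's inequality and $c_F\ge0$, this is at most the second term in \eqref{eq:varW}. The first term is positive, because the Hermite expansion of $F$ has only even terms. So the limit is non-degenerate.

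For $p=2$ we have $\theta_2=1$, and by \eqref{eq:Wsq} the limit has variance $16\varrho/(3v^2)$. Under either hypothesis $\hat b\to b\mathbf 1_{[-t_0,t_0]}$ in $L^1\cap L^2$, in probability. By Young's inequality, $\hat\varrho_n$ tends to a positive constant, which is $\varrho$ if $a(t_0)=0$. If $a(t_0)>0$, Theorem \ref{thm:main} gives $\tau_{n,2}-1\overset{\Pb}{\to}2\int_{t_0}^\infty a^2/\int_0^{t_0}a^2>0$.
\end{proof}

Rejecting when $U_n$ exceeds a normal quantile is thus a consistent test of exact asymptotic level. It requires no estimate of $\mathfrak K_4$. The constant $16/3$ is the one found for independent signs in \cite{J}.

\section{Proofs}

We first write the errors as quadratic forms in independent variables. We then bound $W_n(F)$ in terms of $F''$, which reduces Theorem \ref{thm:noise} to polynomials and to compactly supported $a$ and $\mu$. That case is handled with cumulants. Theorems \ref{thm:main} and \ref{thm:debias} are deduced at the end.

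We write $T=T_n\ge1$ and $\Delta=\Delta_n\le1$, and $\|\cdot\|_j$ is the norm of $L^j(\Pb)$. Constants $C$ and the symbols $\mathrm O$, $\mathrm o$ are uniform in the lags. For a trawl function, $|a|_*:=a(0)+\int a$.

\subsection{Quadratic forms and preliminary estimates}\label{sec:prelim}

For $j\in\mathbb Z$ put $\gamma_j:=\int_{|j|\Delta}^\infty a$ and $\beta_j:=\gamma_j-\gamma_{j+1}=\int_{j\Delta}^{(j+1)\Delta}b$. Then $\beta_{-1-j}=-\beta_j$, and monotonicity gives
\begin{equation}\label{eq:mono}
\sum_j|\beta_j|=2\gamma_0,\qquad |j\beta_j|\le\gamma_0,\qquad ua_n(u)\le\gamma_0,\qquad\int_0^Tua_n(u)\dd u=\mathrm o(T).
\end{equation}
The letters $I,J$ denote non-empty intervals of $\{0,\dots,n\}$, and $|I|$ is the cardinality of $I$. Let $\mathcal P_I$ be the set of points that lie in $A_{k\Delta}$, $0\le k\le n$, exactly for $k\in I$. Since $a$ is monotone, these sets partition $\bigcup_kA_{k\Delta}$. Their areas $w_I$ satisfy
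\begin{equation}\label{eq:w}
\sum_{I\ni k,k'}w_I=\gamma_{k-k'},\qquad\sum_{|I|>l,\ n\notin I}w_I=(n-l)\beta_l\le T\bar a_l,\qquad\sum_Iw_I\le T|a|_* .
\end{equation}
The second relation follows from the first by sorting the intervals by their right end point, and the third follows from the other two. By inclusion and exclusion, the \textit{weights} $w_I$ are linear in $a$.

We next remove the largest jumps. Choose $\epsilon_n\to0$ so slowly that $z_n:=\epsilon_nT^{1/4}\to\infty$ and $\epsilon_n^{-4}\int_{|z|>z_n}z^4\nu(\dd z)\to0$. The probability that $L$ has a jump of modulus larger than $z_n$ in $\bigcup_kA_{k\Delta}$ is at most $CT\nu(|z|>z_n)\to0$. Also, $\hat a$ does not change when a constant is added to $X$. In proving the theorems we may therefore replace $X_{k\Delta}$ by
\[
\tilde X_k:=\sum_{I\ni k}\xi_I,
\]
where the $\xi_I$ are independent, centred and infinitely divisible, with Kolmogorov measures $m_I:=w_I\mu|_{[-z_n,z_n]}$. We do so from now on. For $j\ge2$ the $j$th cumulant of $\xi_I$ is $\kappa_jw_I$, where
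\[
\kappa_j:=\int_{|z|\le z_n}z^{j-2}\mu(\dd z),\qquad \kappa_2=1-\mathrm o(T^{-1/2}),\qquad\kappa_4\to\mathfrak K_4,\qquad|\kappa_j|\le Cz_n^{(j-4)^+}.
\]
In particular $\|\tilde X_k\|_4\le C$, and $\|\tilde X_k\|_j\le C_jz_n$ for all $j$.

Define
\[
Q_l:=\sum_{k=0}^{n-l-1}\tilde X_k(\tilde X_{k+l}-\tilde X_{k+l+1})=\sum_{I,J}K_l(I,J)\xi_I\xi_J,\qquad Y_l:=\frac{Q_l-\E Q_l}{\sqrt T},
\]
where $K_l(I,J):=\sum_{k=l}^{n-1}\mathbf 1_I(k-l)(\mathbf 1_J(k)-\mathbf 1_J(k+1))$. For $I=[i,j]$ and $J=[i',j']$ this sum can be evaluated in two ways:
\begin{equation}\label{eq:K}
\begin{aligned}
K_l(I,J)&=\mathbf 1_J((i+l)\wedge n)-\mathbf 1_J((j+l+1)\wedge n)\\
&=\mathbf 1_I(j'-l)\mathbf 1_{j'<n}-\mathbf 1_I(i'-1-l).
\end{aligned}
\end{equation}
Put $M_l(I,J):=K_l(I,J)+K_l(J,I)$. From \eqref{eq:w} and \eqref{eq:K},
\begin{equation}\label{eq:M}
|M_l(I,J)|\le2,\qquad\sum_Jw_J|M_l(I,J)|\le4\gamma_0,\qquad K_l(I,I)=\mathbf 1_{|I|>l,\,n\notin I}.
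\end{equation}
We regard all these variables as functions of $\xi=(\xi_I)$. By \eqref{eq:K}, the derivative
\[
R_l(I):=\partial_IQ_l=\sum_JM_l(I,J)\xi_J
\]
is a signed sum of at most four of the $\tilde X_k$. Hence $\|R_l(I)\|_4\le C$.

The formula of Leonov and Shiryaev \cite{LS} expresses a joint cumulant of products as a sum over the partitions of all the factors that connect the products. Each partition contributes the product of the joint cumulants of its blocks. For $k\ge2$ it gives
\begin{equation}\label{eq:diagram}
\cum(Q_{l_1},\dots,Q_{l_k})=2^{-k}\sum_{\mathcal G}\Big(\prod_u\kappa_{\deg u}\Big)\sum_{(I_u)}\prod_uw_{I_u}\prod_{e=\{u,u'\}}M_{l_e}(I_u,I_{u'}).
\end{equation}
Here $\mathcal G$ runs over the ways of gluing the $2k$ ends of $k$ labelled edges into a connected multigraph, loops allowed, whose vertices $u$ have degree at least two. The sum over $(I_u)$ is $\mathrm O(T)$. To see this, bound the edges outside a spanning tree by $2$, and sum out the leaves one by one using \eqref{eq:M}.

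Put $r_n(d):=\Delta^{-1}\sum_j\beta_j\beta_{j+d}$. Since $a_n$ is the $L^2$-projection of $a$ on step functions, $\sup_d|r_n(d)-r(d\Delta)|\to0$ and $v-r_n(0)=2\int(a-a_n)^2$. For a deterministic vector $h=(h_I)$, write $|h|:=\sum_I|h_I|$.

\begin{lemma}\label{lem:basic}
We have
\begin{equation}\label{eq:cov}
\Cov(Y_l,Y_{l'})=\Big(1-\frac{l\vee l'}n\Big)\Big\{\kappa_4\bar a_{l\vee l'}+\kappa_2^2\big[r_n(l-l')-r_n(l+l'+1)\big]\Big\}+\mathrm O(1/T),
\end{equation}
and the cumulant of order $k\ge3$ satisfies
\begin{equation}\label{eq:cum}
|\cum_k(Y_l)|\le C_k\big(\bar a_l\epsilon_n^{2k-4}+T^{-1/2}\epsilon_n^{2k-6}\big).
\end{equation}
For every $j\ge1$, and with $C$ independent of $j$,
\begin{gather}
\limsup_n\sup_l\|Y_l\|_j\le C\sqrt j,\qquad\sup_{l,\ |h|\le3z_n}\|Y_l(\xi+h)-Y_l(\xi)\|_j\to0,\label{eq:mom}\\
\sup_l\|\hat Y_l-Y_l\|_j\to0,\qquad\frac\Delta{\sqrt T}\sum_{l<n}\|\hat Y_l-Y_l\|_{4/3}\to0.\label{eq:hat}
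\end{gather}
\end{lemma}

\begin{proof}
Let $\omega(j)$ count the pairs $0\le k<n-l$, $0\le k'<n-l'$ with $k-k'=j$. Then $\omega(0)=n-l\vee l'$ and $|\omega(j+1)-\omega(j)|\le1$. With $d=l-l'$,
\[
\Cov(Q_l,Q_{l'})=\kappa_4\omega(0)\beta_{l\vee l'}+\kappa_2^2\sum_j\omega(j)\big[\gamma_j(\beta_{j+d}-\beta_{j+d-1})+\beta_{l'-j}\beta_{l+j}\big].
\]
Summation by parts replaces the first term in the bracket by $\beta_j\beta_{j+d}$, with error $\mathrm O(1)$. Replacing $\omega(j)$ by $\omega(0)$ then costs $\mathrm O(1)$ as well. Indeed, each product has a factor $\beta_i$ with $|i|\ge|j|$, so \eqref{eq:mono} applies. This proves \eqref{eq:cov}.

In \eqref{eq:diagram} with all lags equal to $l$, the graph with one vertex contributes $\mathrm O(z_n^{2k-4}T\bar a_l)$. Every other graph has $\sum_u(\deg u-4)^+\le2k-6$ and contributes $\mathrm O(z_n^{2k-6}T)$. This proves \eqref{eq:cum}. The variances are bounded and the higher cumulants vanish uniformly, which gives the first part of \eqref{eq:mom}. The second holds because
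\[
Y_l(\xi+h)-Y_l(\xi)=T^{-1/2}\Big(\sum_Ih_IR_l(I)+Q_l(h)\Big)
\]
has $L^j$-norm at most $C_jz_n^2/\sqrt T=C_j\epsilon_n^2$. Finally, with $\bar X:=n^{-1}\sum_{k<n}\tilde X_k$,
\[
\hat Y_l-Y_l=T^{-1/2}\bar X(\tilde X_n-\tilde X_l)-\sqrt T(1-\kappa_2)\bar a_l-\kappa_2T^{-1/2}l\Delta\bar a_l .
\]
The first term is $\mathrm O(\epsilon_n^2)$ in $L^j$. It is $\mathrm o(T^{-1/2})$ in $L^{4/3}$, because $\int_u^\infty a\to0$ implies $\|\bar X\|_2\to0$. Now \eqref{eq:hat} follows from \eqref{eq:mono}.
\end{proof}

Every product in $r_n(2l+1)$ has a factor of modulus at most $\beta_l$, so $r_n(2l+1)=\mathrm O(\bar a_l)$. The second condition of Assumption \ref{as}, which has not been used so far, now gives
\begin{equation}\label{eq:var}
\Var Y_l=\sigma_l^2+\mathrm O(\bar a_l)+\mathrm o(T^{-1/2}).
\end{equation}
By \eqref{eq:mom}, \eqref{eq:hat} and H\"older's inequality, replacing $\hat Y_l$ by $Y_l$ changes $W_n(F_n)$ and $Z_n(f_n)$ by $\mathrm o(1)$ in $L^1$. \textit{In Sections \ref{sec:bound} and \ref{sec:noise}, $W_n$ and $Z_n$ are defined with $Y_l$.}

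\subsection{A bound for $W_n(F)$}\label{sec:bound}

Let $\xi$ be any finite family of independent, centred, infinitely divisible variables whose Kolmogorov measures $m_I$ have bounded support. Write $m$ for the resulting measure on pairs $x=(I,z)$. With $\mathbf e_I$ the $I$th unit vector, define
\[
S_xV(\xi):=V(\xi+z\mathbf e_I),\qquad D_xV(\xi):=\int_0^1\partial_IV(\xi+\theta z\mathbf e_I)\dd\theta .
\]
For $V\in\mathcal C^1$ with gradient of polynomial growth, we have the integration by parts formula (see \cite{AH}) and the Poincar\'e inequality (\cite{Chen})
\begin{equation}\label{eq:ibp}
\E[\xi_IV]=\E\int D_{(I,z)}V\,m_I(\dd z),\qquad\Var V\le\E\int(D_xV)^2m(\dd x).
\end{equation}
For a family $U=(U_I)$ of such functions, put $\delta(U):=\sum_I\xi_IU_I-\int D_xU_I\,m(\dd x)$. The rule $D_x(U_IV)=S_xU_I\,D_xV+VD_xU_I$ and \eqref{eq:ibp} give
\begin{equation}\label{eq:dual}
\E[\delta(U)V]=\E\int S_xU_I\,D_xV\,m(\dd x).
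\end{equation}
For smooth $U$ we have $D_x\delta(U)=S_xU_I+\delta(D_xU)$. Two applications of \eqref{eq:dual} then give the Skorokhod isometry: with $y=(J,z')$,
\begin{equation}\label{eq:iso}
\E\delta(U)^2=\E\int(S_xU_I)^2m(\dd x)+\E\iint(S_xD_yU_I)(S_yD_xU_J)\,m(\dd x)m(\dd y).
\end{equation}
Only first derivatives occur here, so \eqref{eq:iso} extends to $U\in\mathcal C^1$ by mollification.

We say that $m$ is \textit{dominated} by a trawl function with weights $w^\circ_I$ if, for all $I$, $m_I$ is supported in $[-z_n,z_n]$ and $\int(1+z^2)m_I(\dd z)\le w^\circ_I$. The measure of Section \ref{sec:prelim} is dominated by $(1+\mathfrak K_4)a$. Put $\ell(I,J):=\Delta\sum_{l<n}|M_l(I,J)|$. The next lemma is the reason why the memory plays no role.

\begin{lemma}\label{lem:ell}
For fixed trawl functions $a^{(1)},a^{(2)}$ with weights $w^{(1)},w^{(2)}$,
\begin{gather*}
\sum_Jw^{(2)}_J\ell(I,J)\le4T|a^{(2)}|_*,\qquad\sum_Iw^{(1)}_I\ell(I,I)^2=\mathrm o(T^2),\\
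\sum_{I,J}w^{(1)}_Iw^{(2)}_J\ell(I,J)^2\le128\,T^2|a^{(1)}|_*|a^{(2)}|_* .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:M}. Since $\ell(I,I)=2\Delta|I|\mathbf 1_{n\notin I}$, the second sum is at most $8T\int_0^Tua^{(1)}_n(u)\dd u$ by \eqref{eq:w}, and \eqref{eq:mono} applies.

For the third, put $d(I):=\Delta|I|$ if $n\notin I$, and $d(I):=T$ otherwise. The two expressions in \eqref{eq:K}, together with $|K_l|\le1$, give $\ell(I,J)\le4(d(I)\wedge d(J))$. By \eqref{eq:w},
\[
\pi_i(u):=\sum_{d(I)>u}w^{(i)}_I\le\int a^{(i)}+Ta_n^{(i)}(u).
\]
Hence $u\pi_1(u)\le2T|a^{(1)}|_*$ for $u\le T$, and $\int_0^T\pi_2\le2T|a^{(2)}|_*$. The sum is at most $32\int_0^Tu\pi_1(u)\pi_2(u)\dd u$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:div}
Let $m^{(1)},m^{(2)}$ be dominated by $a^{(1)},a^{(2)}$, with $|a^{(2)}|_*\le C$. Let $\zeta$ be a family as above with measure $m^{(2)}$. For $x=(I,z)$, let $u_{x,l}$ be $\mathcal C^1$ functions of $\zeta$ with gradients of polynomial growth. They may also depend on variables independent of $\zeta$. Suppose that, for all $J$, $l$ and $|h|\le2z_n$,
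\[
\|u_{x,l}(\zeta+h)\|_2+\sqrt T\,\|\partial_Ju_{x,l}(\zeta+h)\|_2\le K(1+|z|+|h|).
\]
Then
\[
\int\E\Big(\frac\Delta T\sum_{l<N_n}u_{x,l}\sum_JM_l(I,J)\zeta_J\Big)^2m^{(1)}(\dd x)\le CK^2|a^{(1)}|_*|a^{(2)}|_* .
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $U_J:=\Delta\sum_{l<N_n}M_l(I,J)u_{x,l}$. For $y=(J,z')$ and $y'=(J',z'')$ the hypothesis gives
\begin{align*}
\|S_yU_J\|_2+\sqrt T\|D_yU_J\|_2&\le2K\ell(I,J)(1+|z|+|z'|),\\
\sqrt T\|S_yD_{y'}U_J\|_2&\le K\ell(I,J)(1+|z|+|z'|+|z''|).
\end{align*}
Write $\sum_J\zeta_JU_J=\delta(U)+\int D_yU_J\,m^{(2)}(\dd y)$. Apply \eqref{eq:iso} conditionally on the other variables, and then the Cauchy--Schwarz inequality. This yields
\[
\E\Big(\sum_J\zeta_JU_J\Big)^2\le CK^2(1+z^2)\Big[\sum_Jw^{(2)}_J\ell(I,J)^2+\frac1T\Big(\sum_Jw^{(2)}_J\ell(I,J)\Big)^2\Big].
\]
Integrate with respect to $m^{(1)}$ and use Lemma \ref{lem:ell} and \eqref{eq:w}.
\end{proof}

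Let $\phi_k(y):=\sum_{j=0}^k|y|^j/j!$. Since $\sum_j(C\sqrt j)^j/j!<\infty$, \eqref{eq:mom} gives
\begin{equation}\label{eq:env}
\limsup_n\sup_{l,\ |h|\le3z_n}\|\phi_k(Y_l(\xi+h))\|_4\le C,\qquad\text{with $C$ independent of $k$}.
\end{equation}

\begin{proposition}\label{prop:bound}
Let $F_n\in\mathfrak C$ satisfy $|F_n''|\le\phi_k$ for some $k$ and all large $n$. Then $\limsup_n\|W_n(F_n)\|_2\le C$, where $C$ depends neither on $k$ nor on $(F_n)$.
\end{proposition}

\begin{proof}
Write $F=F_n$, and note that $|F'|\le\phi_{k+1}$. All bounds below hold for large $n$.

\textbf{The variance.} For $x=(I,z)$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:grad}
\partial_IW_n(F)(\xi+\theta z\mathbf e_I)=\frac\Delta T\sum_{l<N_n}u_{x,l}\big(R_l(I)+\theta zM_l(I,I)\big),
\end{equation}
where $u_{x,l}:=F'(Y_l(\xi+\theta z\mathbf e_I))$. We insert this in the Poincar\'e inequality. The terms with $M_l(I,I)$ contribute at most $CT^{-2}\sum_Iw_I\ell(I,I)^2=\mathrm o(1)$. For the others, observe that $\sqrt T\partial_JF'(Y_l)=F''(Y_l)R_l(J)$, and that a shift by $h$ changes $R_l(J)$ by at most $2|h|$. By \eqref{eq:env}, Lemma \ref{lem:div} applies with $K=C$. Hence $\Var W_n(F)\le C$.

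\textbf{The mean.} Fix $l$. The function
\[
\psi(y):=-\int_0^1\E F'\big(sy+\sigma_l\sqrt{1-s^2}\,\N\big)\dd s
\]
solves Stein's equation $\sigma_l^2\psi'(y)-y\psi(y)=F(y)-\E F(\sigma_l\N)$. Differentiating, and integrating by parts in $\N$,
\[
\psi''(y)=-\int_0^1\frac{s^2}{\sigma_l\sqrt{1-s^2}}\E\big[\N F''\big(sy+\sigma_l\sqrt{1-s^2}\,\N\big)\big]\dd s .
\]
As $\phi_k(y+y')\le\phi_k(y)e^{|y'|}$, we obtain $|\psi'|+\sigma_l|\psi''|\le C\phi_k$. Since $\delta(R_l)=2\sqrt TY_l$, \eqref{eq:dual} gives
\[
\E[Y_l\psi(Y_l)]=\frac1{2T}\E\int\!\!\int_0^1S_xR_l(I)\,\big[\psi'(Y_l)R_l(I)\big](\xi+\theta z\mathbf e_I)\,\dd\theta\,m(\dd x).
\]
We replace the integrand by $\psi'(Y_l)R_l(I)^2$. If $M_l(I,I)=0$, the shift leaves $R_l(I)$ unchanged and adds $\theta zR_l(I)/\sqrt T$ to $Y_l$. The error is then at most
\[
\frac{C|z|}{\sigma_l\sqrt T}|R_l(I)|^3\big(\phi_k(Y_l)+\phi_k(S_xY_l)\big),
\]
whose mean is at most $C|z|/(\sigma_l\sqrt T)$ by H\"older's inequality. The remaining intervals have total weight at most $T\bar a_l$, and for them the error has mean at most $C(1+z^2)$. Therefore
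\[
\big|\E[Y_l\psi(Y_l)]-\E[\psi'(Y_l)H_l]\big|\le C\Big(\bar a_l+\frac1{\sigma_l\sqrt T}\Big),\qquad H_l:=\frac{\kappa_2}{2T}\sum_Iw_IR_l(I)^2 .
\]
Here $\E H_l=\Var Y_l+\mathrm O(\bar a_l)$. By \eqref{eq:M}, the matrix of the quadratic form $TH_l$ has bounded entries and bounded weighted row sums, so $\Var H_l\le C/T$. Together with \eqref{eq:var}, this gives
\[
|\E F(Y_l)-\E F(\sigma_l\N)|\le C\Big(\bar a_l+\frac1{\sigma_l\sqrt T}\Big).
\]
Since $\Delta\sum_l\bar a_l\le\gamma_0$ and $n^{-1}\sum_{l<n}\sigma_l^{-1}\le C$, it follows that $|\E W_n(F)|\le C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}\label{sec:noise}

We begin with a special case, which does not use the second condition of Assumption \ref{as}.

\begin{proposition}\label{prop:compact}
Let $a$ and $\mu$ have compact support, let $P\in\mathfrak C$ be an even polynomial, and let $f\in L^1(\R^+)$. Then $(W_n(P)-\E W_n(P),Z_n(f))\overset d\to(W(P),Z(f))$.
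\end{proposition}

\begin{proof}
By \eqref{eq:mom} we may assume that $f$ has compact support, and drop from $W_n(P)$ the lags with $l\Delta<T^{1/4}$. We show that all joint cumulants converge to those of the Gaussian limit. The $\kappa_j$ are now bounded, so by \eqref{eq:diagram} a joint cumulant of $j$ variables $Y_l$ is $\mathrm O(T^{1-j/2})$. With \eqref{eq:cov}, this settles the cumulants of $Z_n(f)$ alone.

\textbf{Step 1: Diagrams.} Consider a joint cumulant of $k\ge1$ copies of $W_n(P)$ and $k_0$ copies of $Z_n(f)$, with $k+k_0\ge2$. By multilinearity it suffices to study
\[
T^{-k/2}\Delta^k\sum_{l_1,\dots,l_k}\cum\big(Y_{l_1}^{p_1},\dots,Y_{l_k}^{p_k},Y_{j_1},\dots,Y_{j_{k_0}}\big),
\]
uniformly over bounded $j_i\Delta$, where the $p_i$ are positive and even. Represent $Y_{l_i}^{p_i}$ by $p_i$ \textit{long} edges of \textit{colour} $i$, and each $Y_{j_i}$ by a \textit{short} edge. The cumulant is a sum over the partitions of the edges into blocks $B$, $|B|\ge2$, that connect the $k+k_0$ arguments. In particular every block contains a long edge. We expand each block into multigraphs by \eqref{eq:diagram}, and fix the partition and the graphs. The value of this diagram is $\mathrm O(T^{-e})$, where
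\[
e:=\sum_B(|B|/2-1).
\]

As $a$ has compact support, $w_I>0$ implies $\Delta|I|\le C$. So $w_Iw_JM_l(I,J)\ne0$ implies $\Delta(\min J-\min I)=\pm l\Delta+\mathrm O(1)$. Split the diagram according to these signs, and fix them too. Along every cycle, including loops and double edges, a signed sum of the $s_i:=l_i\Delta$ over the long edges is then $\mathrm O(1)$. Let $\mathcal V\subset\R^k$ be the subspace on which all these sums vanish, and let $d:=\dim\mathcal V$. The diagram is zero unless $(s_1,\dots,s_k)$ is within bounded distance of $\mathcal V$. Its total contribution is therefore
\[
\mathrm O(T^{d-e-k/2}).
\]
Since $s_i\ge T^{1/4}$, we may assume that $\mathcal V$ contains a vector with positive coordinates. In particular no cycle has exactly one long edge.

\textbf{Step 2: Counting.} Put colours $i$ and $j$ in the same \textit{class} if $s_i=s_j$ on $\mathcal V$, and let $k'$ be the number of classes. A block of size two is a double edge made of two long edges of one class. If all blocks have size two, connectedness forces $k_0=0$ and $k'=1$. Then $d-e=1$, which is less than $k/2$ unless $k=2$.

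Suppose now that there are \textit{large} blocks, that is, blocks of size at least three. Each class has an even number of edges in large blocks, and this number is positive by connectedness. Share the amount $|B|/2-1$ of each large block equally among its long edges. Each of them receives at least $1/4$, unless $B$ consists of three long edges, in which case it receives $1/6$. Such a block is a triple edge or a triangle.

A triple edge lies within one class, which then has at least four edges in large blocks and receives at least $2/3$. A triangle of long edges imposes a relation $s_i+s_j=s_h$. By positivity, $h$ is in the class of neither $i$ nor $j$, so every class met by the triangle has a non-zero coefficient. Let $k''$ be the number of classes met by such triangles. A basis chosen among these relations involves all $k''$ classes, at most three at a time, so $d\le k'-k''/3$. These classes receive at least $1/3$ each, and all others at least $1/2$. Hence $e\ge k'/2-k''/6$, and
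\[
d-e\le k'/2-k''/6\le k/2 .
\]

Suppose that $d-e=k/2$. Then $k'=d=k$, and each colour has exactly two edges in large blocks, each receiving $1/4$. So a large block has either four long edges, or two long edges and a short one. Since $\mathcal V=\R^k$, an edge whose colour occurs only once in its block lies on no cycle and is a bridge. All degrees are at least two, so both sides of the bridge contain a cycle. In blocks of these two types this would produce a long loop, which is impossible. Thus the two edges of each colour lie in the same large block. By connectedness there is only one large block, and $k+k_0=2$.

\textbf{Step 3: The limit.} By Step 2 all cumulants of order at least three tend to zero. At order two, only two kinds of partition survive. The first consists of pairs. The second has one large block of the type just described, and pairs of equal colour otherwise. Let $(G^n_l)$ be centred Gaussian with the covariances of $(Y_l)$, and put $c^n_l:=\frac12\E P''(G^n_l)$. Choosing two edges of colour $i$ and pairing the rest produces the factor $c^n_{l_i}$. Hence, up to $\mathrm o(1)$,
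\begin{align*}
\Var W_n(P)&=\frac\Delta n\sum_{l,l'}\Cov(P(G^n_l),P(G^n_{l'}))+\frac1{n^2}\sum_{l,l'}c^n_lc^n_{l'}\frac{\cum(Q_l,Q_l,Q_{l'},Q_{l'})}T,\\
\Cov(W_n(P),Z_n(f))&=\frac1n\sum_lc^n_l\int f(s)\frac{\cum(Q_l,Q_l,Q_{[s/\Delta]})}T\dd s .
\end{align*}
By Step 1, the terms of the first sum vanish unless $|l-l'|\Delta\le C$. By \eqref{eq:cov}, that sum tends to the first term of \eqref{eq:varW}. The two normalised cumulants are bounded, and Lemma \ref{lem:app} in the appendix gives their limits almost everywhere. Dominated convergence yields \eqref{eq:varW} and \eqref{eq:covW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Since $\|Z_n(f)\|_2\le C\int|f|$, we may take $f_n=f$. We make two approximations in $L^2(\Pb)$, each time checking that the limiting covariances converge as well; see \cite[Theorem 3.2]{Bil}.

\textbf{Step 1: Polynomials.} Given $\varepsilon>0$, there is an even polynomial $P\in\mathfrak C$ with $|F''-P''|\le\varepsilon e^{|y|}$. Indeed, the functions $y^je^{-|y|}$ span a dense subspace of $\mathcal C_0(\R)$: if a finite signed measure $\pi$ annihilates them, the Fourier transform of $e^{-|y|}\pi(\dd y)$ is analytic in a strip and vanishes to infinite order at $0$.

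By the common growth bound there is $k_1$ such that $|F_n''-P''|\le\varepsilon\phi_{k_1}$ outside a compact set independent of $n$. On that set, $|F_n''-P''|\le2\varepsilon\phi_k$ for large $k$ and $n$. Proposition \ref{prop:bound} gives
\[
\limsup_n\|W_n(F_n)-W_n(P)\|_2\le C\varepsilon.
\]
The expressions \eqref{eq:varW} and \eqref{eq:covW} are continuous for the norm $\sup_ye^{-|y|}|F''(y)|$. For the first term of \eqref{eq:varW}, use that the correlation between functions of $G_0$ and $G_h$ is at most $|r(h)|/v$ in modulus, and that $r$ is integrable. So we may take $F_n=P$.

\textbf{Step 2: Centring.} A partition of an even set without singletons is a pairing, or has a block of size at least four, or has two blocks of size three. By \eqref{eq:cum} and \eqref{eq:var},
\[
\E P(Y_l)-\E P(\sigma_l\N)=\mathrm O(\bar a_l)+\mathrm o(T^{-1/2}).
\]
Hence $\E W_n(P)\to0$.

\textbf{Step 3: Compact supports.} Fix a small $\eta>0$. Let $w^\flat$ be the weights of $(a-\eta)^+$, and let $\mu^\flat:=\mu|_{[-1/\eta,1/\eta]}$. By linearity, $w-w^\flat$ are the weights of $a\wedge\eta$. For large $n$ we may thus write $\xi=\xi^\flat+\xi^\sharp$ with independent families, where $m_I^\flat=w_I^\flat\mu^\flat$, and $m^\sharp=m-m^\flat$ is dominated by
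\[
a^\sharp:=(1+\mathfrak K_4)(a\wedge\eta)+a\int_{|z|>1/\eta}(1+z^2)\mu(\dd z).
\]
Note that $|a^\sharp|_*\to0$ as $\eta\to0$. We mark by $\flat$ or $\sharp$ the objects built from either family, so that $Y^\flat_l=T^{-1/2}(Q_l(\xi^\flat)-\E Q_l(\xi^\flat))$.

With $c:=\mu^\flat(\R)$, the family $\xi^\flat$ corresponds to the trawl function $c(a-\eta)^+$ and the Kolmogorov measure $\mu^\flat/c$. Proposition \ref{prop:compact} applies to it. As $\eta\to0$, its trawl function and its function $r$ tend to those of $X$, uniformly and in $L^1$, and its fourth cumulant tends to $\mathfrak K_4$. So the limiting covariances converge. It remains to show that
\begin{equation}\label{eq:stab}
\lim_{\eta\to0}\limsup_n\big[\Var(W_n(P)-W_n^\flat(P))+\Var(Z_n(f)-Z_n^\flat(f))\big]=0 .
\end{equation}

We have $Q_l(\xi)-Q_l(\xi^\flat)=\sum_I\xi^\sharp_IR_l^\flat(I)+Q_l(\xi^\sharp)$. By \eqref{eq:w} and \eqref{eq:M},
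\[
\|Y_l-Y_l^\flat\|_2^2\le C|a^\sharp|_*,\qquad\|R_l^\sharp(I)\|_4^4\le C|a^\sharp|_* .
\]
This deals with $Z_n$. The bounds \eqref{eq:mom} hold for $Y^\flat_l$ too, with $C$ independent of $\eta$. By interpolation, for every $j$,
\begin{equation}\label{eq:close}
\lim_{\eta\to0}\limsup_n\sup_{l,\ |h|\le3z_n}\|Y_l(\xi+h)-Y_l^\flat(\xi^\flat+h)\|_j=0 .
\end{equation}
Apply the Poincar\'e inequality to $W_n(P)-W_n^\flat(P)$ as a function of $(\xi^\flat,\xi^\sharp)$, using \eqref{eq:grad}. The terms with $M_l(I,I)$ again contribute $\mathrm o(1)$. What remains of the derivatives in $\xi_I^\sharp$ and in $\xi_I^\flat$ is, respectively,
\[
\frac\Delta T\sum_lu_{x,l}R_l(I)\qquad\text{and}\qquad\frac\Delta T\sum_lu_{x,l}R^\sharp_l(I)+\frac\Delta T\sum_l(u_{x,l}-u^\flat_{x,l})R_l^\flat(I).
\]
We apply Lemma \ref{lem:div} to these three sums, with $(m^{(1)},\zeta)$ equal to $(m^\sharp,\xi)$, $(m^\flat,\xi^\sharp)$ and $(m^\flat,\xi^\flat)$. The first two contribute at most $C|a^\sharp|_*$. For the third, differentiation in $\xi_J^\flat$ gives
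\[
\sqrt T\,\partial_J\big(P'(Y_l)-P'(Y_l^\flat)\big)=\big(P''(Y_l)-P''(Y_l^\flat)\big)R_l^\flat(J)+P''(Y_l)R_l^\sharp(J).
\]
By \eqref{eq:close}, the lemma applies with a constant $K$ such that $\lim_{\eta\to0}\limsup_nK=0$. This proves \eqref{eq:stab}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:debias}}

We return to the definition of $W_n$ and $Z_n$ with $\hat Y_l$, and treat $\Lambda^n$ as the case $N_n=n$ of $\bar\Lambda^n$. For $0\le\alpha\le a(0)$ and $y\in\R$,
\begin{align*}
g(\alpha+y)-g(\alpha)-g'(\alpha)y-g(y)&=\int_0^y(y-u)[g''(\alpha+u)-g''(u)]\dd u\\
&=\int_0^\alpha\!\!\int_0^y[g''(s+u)-g''(s)]\dd u\dd s .
\end{align*}
This remainder is therefore at most $C(1+|y|^q)\min(y^2,\alpha|y|)$ in modulus. Take $\alpha=\bar a_l$ and $y=\hat Y_l/\sqrt T$, multiply by $\sqrt T\Delta$, and sum over $[t/\Delta]\le l<N_n$. All moments of $\hat Y_l$ are bounded, by Lemma \ref{lem:basic}. So the supremum over $t$ of the total remainder has mean at most $C\int_0^\infty\min(T^{-1/2},a_n(s))\dd s\to0$. Three sums are left.

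First, $a-a_n$ has mean zero on each cell, so Taylor's formula gives
\[
\Delta\sum_lg(\bar a_l)=\Lambda_{t_n}(g)-\Lambda_{N_n\Delta}(g)+\mathrm O\Big(\int(a-a_n)^2\Big).
\]
Moreover $|\Lambda_u(g)|\le C\int_u^\infty a^2\le Ca(u)=\mathrm o(1/u)$. Hence $\sqrt T\Lambda_{N_n\Delta}(g)\to0$ whenever $\sqrt T=\mathrm O(N_n\Delta)$, and in particular for $N_n=n$.

Second, $\Delta\sum_lg'(\bar a_l)\hat Y_l=Z_n(f_{n,t})$, where $f_{n,t}:=g'(a_n)\mathbf 1_{[t_n,N_n\Delta)}\to g'(a)\mathbf 1_{[t,\infty)}$ in $L^1$.

Third, extending $\sqrt T\Delta\sum_lg(\hat Y_l/\sqrt T)$ down to $l=0$ costs $\mathrm O_\Pb(T^{-1/2})$, uniformly in $t\le t^*$. Put $F_n(y):=Tg(y/\sqrt T)$. Then $F_n''(y)=g''(y/\sqrt T)$, so Theorem \ref{thm:noise} applies with $F(y)=g''(0)y^2/2$. We have
\begin{equation}\label{eq:heat}
\frac{\dd}{\dd u}\E F_n(\sqrt u\,\N)=\tfrac12\E F_n''(\sqrt u\,\N)\to\tfrac12g''(0),
\end{equation}
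locally uniformly in $u\ge0$. The centring in $W_n(F_n)$ is thus a Riemann sum that equals $\sqrt T\bar B_n(g,v)+\mathrm O(\sqrt T/n)$.

Altogether, uniformly in $t\le t^*$,
\begin{equation}\label{eq:expansion}
\sqrt T\big(\bar\Lambda^n_t(g)-\Lambda_{t_n}(g)-\bar B_n(g,v)\big)=Z_n(f_{n,t})+W_n(F_n)+\mathrm o_\Pb(1).
\end{equation}
For $s,t\le t^*$,
\[
|Z_n(f_{n,t})-Z_n(f_{n,s})|^2\le C(|t-s|+\Delta)\,\Delta\sum_{l\Delta\le t^*}\hat Y_l^2,
\]
and $\Delta\sum_{l\Delta\le t^*}\hat Y_l^2=\mathrm O_\Pb(1)$. So the processes in \eqref{eq:expansion} are tight, with continuous limit points. Theorem \ref{thm:noise} and \eqref{eq:Wsq} now prove Theorem \ref{thm:main}. Its last assertion holds because $|\Lambda_{t_n}(g)-\Lambda_t(g)|\le C\Delta$.

For $g(x)=x^2$ we have $\Lambda_0(g)=B_n(g,v)=v/2$. Hence, jointly with the convergence in Theorem \ref{thm:main},
\[
\sqrt T(\hat v_n-v)\overset d\to4Z(a)+2\sqrt{\varrho/3}\,\N .
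\]
By \eqref{eq:heat}, $\partial_vB_n(g,v)\to g''(0)/4$ locally uniformly in $v$. Using $\hat v_n$ in place of $v$ therefore subtracts $g''(0)(Z(a)+\frac12\sqrt{\varrho/3}\,\N)$ from the limit. This is the first part of Theorem \ref{thm:debias}. If $N_n/n\to0$, then $W(F)=0$ and $\partial_v\bar B_n(g,v)\to0$ locally uniformly, so \eqref{eq:expansion} gives the second part. \qed

\appendix
\section{Evaluation of the asymptotic variance}

\begin{lemma}\label{lem:app}
Let $a$ and $\mu$ have compact support. Let $x,y\in(0,1)$ with $x/y$ irrational, and let $s\ge0$. For $l=[xn]$, $l'=[yn]$ and $j=[s/\Delta]$,
\[
\frac{\cum(Q_l,Q_l,Q_{l'},Q_{l'})}T\to\mathcal K(x,y),\qquad\frac{\cum(Q_l,Q_l,Q_j)}T\to4(1-x)\int_0^\infty\Sigma_a(s,u)a(u)\dd u .
\]
\end{lemma}

\begin{proof}
For large $n$ we have $\kappa_2=1$ and $\kappa_4=\mathfrak K_4$. By Step 1 of Proposition \ref{prop:compact}, a graph in \eqref{eq:diagram} then vanishes unless every cycle uses each of $l,l'$ an even number of times. For the fourth cumulant this leaves the four-cycles, and two double edges, each of one colour, sharing a vertex. For the third it leaves the triangle, and a double edge with a loop of lag $j$. Put
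\[
\mathsf t(l_1,\dots,l_p):=\sum_{I_1,\dots,I_p}\prod_{i=1}^pw_{I_i}M_{l_i}(I_i,I_{i+1}),\qquad I_{p+1}=I_1,
\]
and $V_l(I):=\sum_Jw_JM_l(I,J)^2=\Var R_l(I)$. Counting the gluings,
\begin{align*}
\cum(Q_l,Q_l,Q_{l'},Q_{l'})&=2\mathsf t(l,l,l',l')+\mathsf t(l,l',l,l')+\mathfrak K_4\sum_Iw_IV_l(I)V_{l'}(I),\\
\cum(Q_l,Q_l,Q_j)&=\mathsf t(l,l,j)+\mathfrak K_4\sum_Iw_IV_l(I)K_j(I,I).
\end{align*}

\textbf{The cycles.} Let $E_l$ be the symmetric matrix with $2Q_l=\sum_{k,k'}E_l(k,k')\tilde X_k\tilde X_{k'}$, and let $\Gamma:=(\gamma_{k-k'})_{0\le k,k'\le n}$. By \eqref{eq:w}, $\mathsf t(l_1,\dots,l_p)=\operatorname{tr}\prod_iE_{l_i}\Gamma$. Direct computation gives
\[
(E_l\Gamma)(k,k')=\sum_{\varepsilon=\pm1}\mathbf 1_{0\le k+\varepsilon l\le n}\,\beta_{l+\varepsilon(k-k')},
\]
except in the rows $l$, $n-l$ and $n$, where the entries are bounded. All these matrices have bounded absolute column sums. So the exceptional rows alter the trace by $\mathrm O(1)$.

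Up to that error, the trace is a sum over closed walks $k_{i+1}=k_i+\varepsilon_i(l_i-u_i)$ with weights $\prod_i\beta_{u_i}$, where $|u_i|\le C/\Delta$. The two steps of lag $l$ must have opposite signs, and likewise for $l'$. For such signs, the sum of the weights over the $u_i$ that close the walk is
\[
\Delta^2\sum_dr_n(d)^2=\Delta(\varrho+\mathrm o(1))
\]
for a four-cycle. For the triangle it is
\[
\Delta\sum_u\beta_ur_n(j-u)=\Delta\big((r*b)(s)+\mathrm o(1)\big).
\]
The corresponding sums of absolute values are $\mathrm O(\Delta)$.

Up to $\mathrm O(1/\Delta)=\mathrm o(n)$, the number of admissible starting points does not depend on the $u_i$. Summed over the signs and divided by $n$, it tends to $\int\chi_x\chi_y$ for $(l,l,l',l')$, where the walk returns to its start after two steps. It tends to $4(1-x-y)^+$ for $(l,l',l,l')$, where the walk spans a length $l+l'$. For the triangle it tends to $4(1-x)$. Hence
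\begin{gather*}
\frac{\mathsf t(l,l,l',l')}T\to\varrho\int_0^1\chi_x\chi_y,\qquad\frac{\mathsf t(l,l',l,l')}T\to4\varrho(1-x-y)^+,\\
\frac{\mathsf t(l,l,j)}T\to4(1-x)\int_0^\infty[r(s-u)-r(s+u)]a(u)\dd u .
\end{gather*}

\textbf{The terms with $\mathfrak K_4$.} Discard the intervals within distance $C/\Delta$ of $0$, $l$, $l'$, $n-l$, $n-l'$ or $n$. Their total weight is $\mathrm O(1)$. For the others with $w_I>0$, \eqref{eq:K} shows that $R_l(I)$ is a signed sum of $\chi_x(\min I/n)$ independent increments of $\tilde X$ over $|I|$ steps. Thus
\[
V_l(I)=\chi_x(\min I/n)V(\Delta|I|),\qquad V(u):=2\int_0^ua .
\]
For these intervals $w_I=\Delta(\bar a_{|I|-1}-\bar a_{|I|})$. So the measure with masses $w_I/T$ at the points $(\min I/n,\Delta|I|)$ converges weakly to the product of Lebesgue measure on $[0,1]$ and the atomless measure $-\dd a$. Integration by parts gives
\[
\int_0^\infty V^2\,(-\dd a)=4\iint a(u)a(u')a(u\vee u')\dd u\dd u',\qquad\int_s^\infty V\,(-\dd a)=2\int_0^\infty a(s\vee u)a(u)\dd u .
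\]
By \eqref{eq:Theta} and $\int\chi_x=2(1-x)$, the two terms with $\mathfrak K_4$, divided by $T$, tend to
\[
(\Theta-2\varrho)\int_0^1\chi_x\chi_y\qquad\text{and}\qquad4(1-x)\mathfrak K_4\int_0^\infty a(s\vee u)a(u)\dd u .
\]
Adding the contributions of the cycles proves the lemma.
\end{proof}

\end{document}
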